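# Certified Cores in Polynomial Time: A Three-Way Approximation Theorem for Metric k-Means and k-Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** A three-way clustering can summarize a set of partitions by recording which objects are always, sometimes or never clustered together. We show that, for the optimal partitions of metric k-median and k-means, this summary can be approximated in deterministic polynomial time, with $k$ part of the input and with no clusterability assumption. Every pair of objects that our algorithm decides is decided as in every optimal clustering. For every pair that it leaves in the fringe, it exhibits two perturbations of the object–center distances, by at most a constant factor, whose optima respectively join and separate the pair. The perturbations need not be metrics. The factor is independent of the number of objects, of $k$ and of the dimension, but it is very large. We also prove that, unless P = NP, no factor below 2 is attainable in general metrics, and no constant is attainable if the input may violate the triangle inequality.

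**Keywords:** Three-way clustering · k-means · k-median · Perturbation resilience · Partial optimality

## 1 Introduction

Clustering is often formulated as the minimization of an objective such as k-means or k-median. These problems are NP-hard, and an approximation of the optimal cost does not tell the user whether two given objects share a cluster in the optimal solution.

Three-way and rough clustering [18,23,24] offer a language for partial answers, since a cluster has a *core* of certain members and a *fringe* of possible ones. Campagner and Ciucci [9], extending Kleinberg's axiomatic approach [16], proposed to obtain cores and fringes by summarizing all the partitions that are best for a quality criterion. Their algorithm takes exponential time, and they asked for an approximation with provable error bounds. The efficient three-way k-means scheme that they also study obtains its cores from distance thresholds, with no such bounds.

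A separate line of work studies the thesis that clustering is hard only on inputs with no meaningful answer [6,12]. The optimum can be computed when the whole of it is stable under perturbations of the distances [1,3,4,7], and individual stable clusters can be recovered as well [5]. These guarantees have two limitations. A single ambiguous object can make every cluster unstable. Moreover, on a partly stable input the user is not told which parts of the output can be trusted.

In this article, we take up the question of [9] for the k-median and k-means criteria, in place of the particular quality measure used there, and remove both limitations at the price of a large constant. We give a polynomial-time three-way algorithm that, on **every** metric instance, makes only statements that are true of all optimal clusterings, and decides every pair of objects whose status is stable under constant-factor, not necessarily metric, perturbations. In this sense, clustering is difficult only on the pairs of objects for which the answer is unstable. To our knowledge, no earlier algorithm has both properties for any constant factor.

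In Sect. 2, we give the definitions and review the closest results. In Sect. 3, we state the two properties as axioms, construct the algorithm and prove the lower bounds. In Sect. 4, we discuss open problems.

## 2 Background

### 2.1 Center-Based Clustering and Stability

Fix an integer $p\ge1$. Let $(F,d)$ be a metric space whose closed balls $B(v,\rho)$ are compact, let $X\subseteq F$ be a set of $n$ *objects*, and let $2\le k<n$. The points of $F$ are the admissible centers. The main cases are $F=X$ and $F=\mathbb R^m$. For $d':X\times F\to[0,\infty)$ and a finite non-empty $C\subseteq F$, let

$$cost_{d'}(C)=\sum_{z\in X}\min_{c\in C}d'(z,c)^p .$$

Thus $p=1$ gives k-median and $p=2$ gives k-means. A partition of $X$ is *induced* by $C$ if it arises by sending each object to a $d'$-nearest center, with ties broken in any way. It is *optimal* for $d'$ if $C$ has minimum cost among the sets of $k$ centers.

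**Definition 1.** A *$\gamma$-perturbation* of $d$ is any function $d'$ on $X\times F$ with $d/\gamma\le d'\le d$. We denote by $\Sigma_\gamma$ the set of partitions that are optimal for some $\gamma$-perturbation.

As in [11], each object–center distance is perturbed separately, so $d'$ need not be symmetric or satisfy the triangle inequality. The set $\Sigma_1$ consists of the optimal partitions for $d$, and is non-empty by compactness.

A set of $k$ centers is *swap-stable* if replacing one center by another point of $F$ never lowers $cost_d$. Let $\Sigma_{loc}\supseteq\Sigma_1$ be the set of partitions induced under $d$ by swap-stable sets.

An instance is *$\gamma$-resilient* if $|\Sigma_\gamma|=1$. A cluster is *locally $\gamma$-resilient* if it occurs in every member of $\Sigma_\gamma$. The following two results, for $F=X$, are the closest to ours. We do not use them in the proofs.

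**Theorem 1 ([1]).** *The optimal partition of a 2-resilient instance of k-median or k-means can be computed in polynomial time.*

**Theorem 2 ([5]).** *For k-median, local search with $O(1/\epsilon)$ simultaneous swaps returns a partition containing every locally $(3+\epsilon)$-resilient cluster.*

The *certified algorithms* of [19] return one member of $\Sigma_\gamma$. Such a partition is right on all stable pairs, but does not identify them.

Convex relaxations can certify that a whole partition is optimal [15] or close to the optimal one [20]. For k-center, they either solve the instance or show that it is not 2-resilient [10]. The zero-error cores of [17] rest on geometric margins of a benchmark partition. The general idea of certifying part of an optimal solution is known in discrete optimization as *persistency* [14].

### 2.2 Three-Way Clustering

An *orthopair* is a pair of disjoint subsets $(Core,Fringe)$ of $X$. The remaining objects form its exterior, $Ext$. In this article, a *three-way clustering* $\mathcal O$ assigns to each object $x$ an orthopair $(Core(x),Fringe(x))$ that describes the cluster of $x$.

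Following the idea of [9], a non-empty set $\Sigma$ of partitions has a three-way summary $tw(\Sigma)$. In it, $y\in Core(x)$ if all members of $\Sigma$ join $x$ and $y$, and $y\in Ext(x)$ if all of them separate $x$ and $y$. Otherwise $y\in Fringe(x)$.

We write $\mathcal O\sqsubseteq\mathcal O'$ if $Core(x)\subseteq Core'(x)$ and $Ext(x)\subseteq Ext'(x)$ for all $x$, that is, if $\mathcal O'$ makes all the decisions that $\mathcal O$ makes.

**Remark.** *We use one orthopair per object because the cores of an orthopartition [8] stand for different clusters. Consider three tight, equidistant groups of equal size, with $k=2$. Each group certainly stays together, yet any two may be merged. This can be expressed only if a core may lie in the fringe of another orthopair.*

## 3 Formal Theory of Certified Three-Way Clustering

We consider algorithms whose input is $k$ and the numbers $d(x,y)^p$, for $x,y\in X$. For running times we take these numbers to be rational, which covers Euclidean k-means with rational coordinates. Denote the output by $\mathcal O$.

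**Axiom 1 (Scale Invariance).** *Multiplying $d$ by a positive constant does not change $\mathcal O$.*

**Axiom 2 (Soundness).** *On every instance, $\mathcal O\sqsubseteq tw(\Sigma_1)$.*

**Axiom 3 ($\gamma$-Decisiveness).** *On every instance, $tw(\Sigma_\gamma)\sqsubseteq\mathcal O$.*

Soundness alone is met by deciding nothing, and Decisiveness alone by returning any member of $\Sigma_\gamma$. Together they require the algorithm to recognize which of its answers are safe.

*Example 1.* Let $F=X$ consist of $k$ groups of $m$ objects and one further object $z$. Distances are 1 inside a group and $D$ otherwise, where $m>2\gamma^p$ and $D^p\ge km$. Under any $\gamma$-perturbation, choosing one center per group costs at most $2D^p$, while missing a group costs more. Hence Axiom 3 forces a decision on every pair not involving $z$. However, $z$ can join any group, so no cluster is locally resilient and Theorems 1 and 2 say nothing.

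Our main result is that the axioms can be met efficiently.

**Theorem 3.** *For every integer $p\ge1$ there are a constant $\gamma_p$ and a deterministic polynomial-time algorithm satisfying Axioms 1, 2 and 3, with $\gamma=\gamma_p$, on the metric instances of Sect. 2.1. More strongly,*

$$tw(\Sigma_{\gamma_p})\ \sqsubseteq\ \mathcal O\ \sqsubseteq\ tw(\Sigma_{loc})\ \sqsubseteq\ tw(\Sigma_1).$$

*Whenever $y\in Fringe(x)$, the algorithm also describes two $\gamma_p$-perturbations, both admitting optimal partitions. All optimal partitions for the first join $x$ and $y$, and all those for the second separate them.*

The difficulty is that distant regions of the data compete for the same $k$ centers. Whether a pair is separated may therefore depend on a hard subproblem elsewhere.

The proof has three parts. We first define *frames*, checkable structures that determine a perturbation and locate its optimal centers (Sect. 3.1). We then give an algorithm that searches a polynomial number of candidate frames (Sect. 3.2). Finally, we show that whatever a swap-stable solution does with a pair, one of these frames does too (Sect. 3.3).

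We use the following constants, chosen to keep the proof simple:

$$b=2^p,\qquad q=7b^2,\qquad Q=2q+4,\qquad L=13b(Q+2),\qquad M=L(Q+2),$$

$$A=15p\,8^pM,\qquad H=10A,\qquad \gamma_p=8H^8 .$$

### 3.1 Frames

Fix a parameter $\mu>0$. Define the *radius* of $v\in F$ and the *weight* of $z\in X$ by

$$r(v)=\min\{\rho>0:\ |X\cap B(v,\rho)|\,\rho^p\ge\mu\},\qquad w(z)=r(z)^p/\mu .$$

The weight of a set is the sum of the weights of its objects. The radius, and the anchors defined below, adapt a construction of Mettu and Plaxton [21].

Let $N(v)=\{z\in X:d(z,v)<r(v)\}$. An object $z$ is *close* to $v$ if $d(z,v)<r(z)/2$.

**Lemma 1.** *The function $r$ is 1-Lipschitz, and $w(z)\le1$ for every object $z$. For every $v\in F$ we have $w(N(v))\le b$, and all objects close to $v$ lie in $N(v)$.*

*Proof.* The ball $B(v',r(v)+d(v,v'))$ contains $B(v,r(v))$, which gives the Lipschitz property. A ball around an object contains that object, so $r(z)^p\le\mu$.

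Letting $\rho$ increase to $r(v)$ gives $|N(v)|\,r(v)^p\le\mu$. Since $r(z)<2r(v)$ on $N(v)$, we obtain $w(N(v))\le b$. Finally, if $z$ is close to $v$, then $r(v)>r(z)/2>d(z,v)$. $\square$

We write $v\to_jv'$ if $r(v)+d(v,v')\le H^jr(v)$. In particular, $v\to_1v'$ whenever $d(v,v')\le9A\,r(v)$. These relations compose:

$$v\to_iv'\ \text{ and }\ v'\to_jv''\quad\Longrightarrow\quad v\to_{i+j}v''. \tag{1}$$

Indeed, $d(v',v'')\le(H^j-1)r(v')\le(H^j-1)(r(v)+d(v,v'))$, and so $r(v)+d(v,v'')\le H^j(r(v)+d(v,v'))$.

A set $Y\subseteq X$ is *cohesive* if $z\to_1z'$ for all $z,z'\in Y$ with $r(z')\le r(z)$.

Scan the objects by non-decreasing radius. Declare $z$ an *anchor* if $d(z,\tau)>10r(z)$ for every anchor $\tau$ found before. The *guard* of an anchor $\tau$ is $G(\tau)=X\cap B(\tau,5r(\tau))$. The anchor is *light* if $w(G(\tau))\le L$, and *heavy* otherwise.

**Lemma 2.**

*(a) Every object $z$ has an anchor $\tau$ with $r(\tau)\le r(z)$ and $d(z,\tau)\le10r(z)$.*

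*(b) The balls $B(\tau,5r(\tau))$ of distinct anchors are disjoint.*

*(c) Every $z\in G(\tau)$ has $r(z)\ge r(\tau)/2$. Hence $z\to_1z'$ for all $z,z'\in G(\tau)$, and guards are cohesive.*

*Proof.* Parts (a) and (b) follow directly from the scanning rule. Suppose that $z\in G(\tau)$ and $r(z)<r(\tau)/2$. Then the anchor given by (a) for $z$ precedes $\tau$ and is at distance less than $10r(\tau)$ from it, which is impossible. Consequently, $d(z,z')\le10r(\tau)\le20r(z)$ for $z,z'\in G(\tau)$. $\square$

A slot is a place reserved for one center, together with objects that pay heavily if the place is left empty.

**Definition 2.** A *slot* $s$ has a *site* $a_s\in X$, a *zone* $Z_s\subseteq F$ and a *support* $P_s\subseteq X$, whose members are its *supporters*. There are two kinds.

- The *ball slot* of an anchor $\tau$ has site $\tau$, zone $B(\tau,2r(\tau))$ and support $X\cap B(\tau,r(\tau))$. It *captures* the objects of $G(\tau)$.
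- A *point slot* $(a,P)$, where $w(P)\ge2b$, has site $a$, zone $\{a\}$ and support $P$. It *captures* the objects close to $a$.

A family of slots is *compatible* if:

(C1) the sites are distinct, and no ball slot captures the site of another slot;

(C2) no supporter of a point slot supports, or is captured by, another slot.

**Lemma 3.**

*(a) A slot captures every object close to a point of its zone, and in particular its own site.*

*(b) If $s$ captures $z$, then $z\to_1a_s$ and $a_s\to_1z$.*

*(c) Every support has weight at least $1/b$.*

*(d) In a compatible family the zones are disjoint, the supports are disjoint, and no slot captures a supporter of another.*

*Proof.* For point slots, (a) holds by definition. If $z$ is close to a point of $B(\tau,2r(\tau))$, then $d(z,\tau)<2r(\tau)+(r(\tau)+d(z,\tau))/2$, so $z\in G(\tau)$.

Part (b) follows from Lemmas 1 and 2(c). For (c), the support of a ball slot has at least $\mu/r(\tau)^p$ objects, each of radius at least $r(\tau)/2$.

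For (d), suppose that a point slot with site $a$ captures a supporter $z$ of the ball slot of $\tau$. Then $d(a,\tau)<r(z)/2+r(\tau)\le2r(\tau)$, against (C1). The other assertions follow from (C1), (C2) and Lemma 2(b). $\square$

**Definition 3.** A *frame* is a compatible family of exactly $k$ slots, together with a map $h$ from objects to these slots, such that $z\to_7a_{h(z)}$ for every object $z$, and $h(z)=s$ for every $z\in P_s$.

An object $z$ is *loyal* if, whenever a slot $s\ne h(z)$ of the frame captures $z$, both $s$ and $h(z)$ are point slots and $d(z,a_{h(z)})\le d(z,a_s)$.

All these conditions can be checked from the distances between objects. The *perturbation of a frame* is

$$d'(z,v)=\begin{cases}\frac14\min\{d(z,v),\,r(z)/2\}&\text{if }v\in Z_{h(z)},\\ d(z,v)&\text{otherwise.}\end{cases}\tag{2}$$

**Proposition 1.** *The function $d'$ is a $\gamma_p$-perturbation and has an optimal set of centers. Every optimal set has exactly one center in each zone. For a loyal object $z$, the center in $Z_{h(z)}$ is its unique $d'$-nearest center.*

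*Proof.* If $v\in Z_{h(z)}$, then $z\to_8v$ by (1), so $d(z,v)\le H^8r(z)$. Hence $d/\gamma_p\le d'\le d$.

Let $U$ be a set of $k$ centers that misses the zones of $j_1$ ball slots and $j_2$ point slots, where $j=j_1+j_2\ge1$. Let $U_0\subseteq U$ contain one center from each zone that $U$ meets, and put $E=U\setminus U_0$. Then $|E|=j$. Let $U'$ consist of $U_0$ and the sites of the missed slots. Under $d'$ and $U'$, every object $z$ pays at most

$$(r(z)/8)^p\le\frac{\mu\,w(z)}{4b}. \tag{3}$$

We show that $U'$ is strictly cheaper than $U$.

*Savings under $U$.* If $z$ pays less under $U$ than under $U'$, then it is served by some $e\in E$ with $d'(z,e)<r(z)/8$. In both cases of (2), $z$ is close to $e$. By Lemma 1, the objects close to members of $E$ have weight at most $jb$. By (3), the savings total at most $j\mu/4$.

*Losses at missed ball slots.* Let $z$ support a missed ball slot with site $\tau$. All centers of $U$ lie outside $Z_{h(z)}$, so $z$ pays at least $r(\tau)^p$ under $U$. Under $U'$ it pays at most $r(\tau)^p/4$, because $r(z)\le2r(\tau)$. The supporters of this slot therefore lose at least $3\mu/4$ in total.

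*Losses at missed point slots.* Their supporters have total weight at least $2bj_2$. By Lemma 3(a) and (C2), none of them is close to a member of $U_0$. So those close to no member of $U$ have weight at least $2bj_2-jb=b(j_2-j_1)$. Each of these pays at least $(r(z)/2)^p=\mu w(z)/b$ under $U$. By (3), together they lose at least $\frac34\mu\max\{j_2-j_1,0\}$.

Since the supports are disjoint,

$$cost_{d'}(U)-cost_{d'}(U')\ \ge\ \tfrac34\mu\max\{j_1,j_2\}-\tfrac14\mu j\ \ge\ \tfrac18\mu j\ >\ 0 .$$

The cost is continuous on the product of the $k$ zones, which is compact. Thus an optimum exists, and every optimum has exactly one center $v_s$ in each zone $Z_s$.

Finally, let $z$ be loyal and $s\ne h(z)$, so that $d'(z,v_s)=d(z,v_s)$. If $s$ does not capture $z$, then $d(z,v_s)\ge r(z)/2>d'(z,v_{h(z)})$. Otherwise loyalty gives $d(z,v_{h(z)})\le d(z,v_s)$. The latter distance is positive because the two sites differ, so the factor $1/4$ in (2) again gives a strict inequality. $\square$

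### 3.2 The Algorithm

Fix $\mu$ and two distinct objects $x,y$. We first build a large compatible family. The *territory* of a slot is the set of objects that support it or are captured by it. An object is *idle* if it lies neither in $N(x)\cup N(y)$ nor in the territory of a current slot. All free choices below are made according to a fixed order on $X$.

**Algorithm 1. Base family for $(\mu,x,y)$**

1. Start with the ball slots of all light anchors.
2. While there is an idle object $a$ such that the idle objects $z$ with $z\to_1a$ have weight at least $11b$:
   - choose a set $P$ of such objects with $11b\le w(P)\le11b+1$, and add the point slot $(a,P)$;
   - remove the objects close to $a$ from the supports of all other point slots;
   - delete every point slot whose support now has weight less than $9b$.

**Lemma 4.** *Algorithm 1 stops after at most $n$ iterations, with a compatible family that has the following properties.*

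*(a) The support of a point slot has weight between $9b$ and $12b$. Neither $x$ nor $y$ lies in the territory of a point slot.*

*(b) The territory of a ball slot has weight at most $L$, and that of a point slot at most $13b$. If $z$ is in the territory of $s$, then $z\to_1a_s$.*

*(c) In a cohesive set, the objects outside all territories have weight less than $13b$.*

*(d) Every object $z$ satisfies $z\to_2a_s$ for some slot $s$.*

*Proof.* The set $P$ can be chosen because weights are at most 1. Each iteration preserves compatibility, since $a$ and the members of $P$ are idle, and the objects close to $a$ leave the other point supports.

Consider the sum of $w(P_s)-9b$ over the point slots. It starts at 0 and never exceeds $n$. In one iteration, the insertion raises it by at least $2b$, the removals lower it by at most $b$, and the deletions do not lower it. This bounds the number of iterations.

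Sites and supporters of point slots lie outside $N(x)\cup N(y)$, whereas the site of a point slot capturing $x$ or $y$ would lie inside. Parts (a) and (b) now follow from the construction and Lemmas 1 and 3(b).

For (c), suppose that the set has an idle member, and take one of least radius, $a$. All idle members $z$ satisfy $z\to_1a$, so they have weight less than $11b$. The set $N(x)\cup N(y)$ adds at most $2b$.

For (d), let $\tau$ be an anchor for $z$ as in Lemma 2(a). If $\tau$ is light, then $z\to_1\tau$ suffices. Otherwise, by (c), some $z'\in G(\tau)$ lies in the territory of a slot $s$. Since $d(z,z')\le15r(z)$, we have $z\to_1z'\to_1a_s$. $\square$

The main algorithm guesses the slots that will serve $x$ and $y$. A *seed* is either a ball slot of the base family or an object, called a *pin*, that is to become the site of a new point slot. We regard a pin as its own site, and as capturing the objects close to it.

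Let $d_{\min}$ and $d_{\max}$ be the least and greatest distances between distinct objects, and put

$$\mathcal M=\{(2^id_{\min}/A)^p:\ i=0,1,2,\dots,\ \ 2^id_{\min}\le8n\,d_{\max}\}.$$

**Algorithm 2. Certified three-way clustering**

For every pair $x\ne y$, every $\mu\in\mathcal M$ and every pair of seeds $(\sigma_x,\sigma_y)$, possibly equal, perform the following steps on a fresh copy of the base family. Abandon the guess if a step cannot be carried out.

1. Discard every non-seed slot that captures $x$ or $y$, has a pin as its site, or is a ball slot capturing a pin.
2. For each pin $a$, let $\mathcal C(a)$ be the set of non-seed slots of the original base family that capture some object $z$ with $z\to_3a$. Choose $\min\{q,|\mathcal C(a)|\}$ of them, and discard those of the chosen slots that are still present.
3. For each pin $a$ in turn, choose a set $P_a$ with $2b\le w(P_a)\le2b+1$, consisting of objects $z\notin\{x,y\}$ with $z\to_5a$. These objects must not be captured by a remaining base slot or by the other pin, and must not have been chosen for the other pin.
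4. For each pin $a$, remove $P_a$ and the objects close to $a$ from the supports of the remaining base point slots. Turn the pin into the slot $(a,P_a)$.
5. Select the seeds. While some object $z$ has no selected slot $s$ with $z\to_7a_s$, take such a $z$ of least radius and select a slot $s$ with $z\to_6a_s$. Then, if fewer than $k$ slots are selected, select further slots until there are $k$.
6. Put $h(x)=\sigma_x$ and $h(y)=\sigma_y$. Map every other object $z$ to the selected slot that it supports, if there is one, and otherwise to a selected slot $s$ with $z\to_7a_s$.
7. If the result is a frame in which $x$ and $y$ are loyal, mark the pair as *joinable* if $\sigma_x=\sigma_y$, and as *separable* otherwise.

At the end, $Core(x)$ consists of $x$ and the objects $y$ for which the pair is not marked separable. The set $Ext(x)$ consists of the objects $y\ne x$ for which the pair is not marked joinable. Pairs with both marks form the fringes.

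The selection rule in Step 5 is the greedy rule known from weighted k-center [22].

### 3.3 Proof of Soundness

Fix a swap-stable set $C$ and a nearest-center assignment $o:X\to C$. Write $X_c=o^{-1}(c)$ and $cost=cost_d$. For given $x\ne y$, we exhibit a guess for which Step 7 succeeds, with $\sigma_x=\sigma_y$ exactly when $o(x)=o(y)$.

The right value of $\mu$ comes from the cheapest center to remove. Let

$$\lambda=\min_{c\in C}\big(cost(C\setminus\{c\})-cost(C)\big).$$

**Lemma 5.** *Some $\mu\in\mathcal M$ satisfies $(A/4)^p\mu\le\lambda\le(A/2)^p\mu$. For this $\mu$, every object $z$ has $d(z,o(z))\le A\,r(z)$, and every $X_c$ is non-empty and cohesive.*

*Proof.* We use a standard exchange argument from local search [2]. Adding a center $v$ to $C\setminus\{c\}$ saves at least as much as adding it to $C$. Swap-stability therefore gives

$$cost(C)-cost(C\cup\{v\})\le\lambda\qquad\text{for all }v\in F. \tag{4}$$

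Since $n>k$, two objects share a center, and one of them is at distance at least $d_{\min}/2$ from it. Taking this object as $v$ gives $\lambda\ge(d_{\min}/2)^p>0$. In particular, no $X_c$ is empty.

Every center $c$ is within $d_{\max}$ of some object, since otherwise replacing it by a member of $X_c$ would lower the cost. Hence $\lambda\le n(2d_{\max})^p$. The interval $[2\lambda^{1/p},4\lambda^{1/p}]$ thus lies in $[d_{\min},8n\,d_{\max}]$, and it contains a number $2^id_{\min}$. This gives $\mu$.

Suppose that $d(z,o(z))>A\,r(z)$. Adding $z$ as a center then saves at least $((A-1)^p-1)\mu>(A/2)^p\mu$ on the objects of $B(z,r(z))$, against (4).

Finally, if $z,z'\in X_c$ and $r(z')\le r(z)$, then $d(z,z')\le2A\,r(z)$. $\square$

We use this $\mu$ from now on. For $c\in C$, define the *margin*

$$m_c(v)=d(v,C\setminus\{c\})-d(v,c).$$

It is 2-Lipschitz, and $m_c(v)\le m_c(c)$ for all $v$. An anchor $\tau$ is *interior* to $c$ if $m_c(\tau)>10r(\tau)$. In that case $m_c$ is positive on $G(\tau)$, so $G(\tau)\subseteq X_c$.

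**Lemma 6.** *For every $c\in C$, either $w(X_c)\ge M$, or some anchor $\tau$ interior to $c$ satisfies $c\to_1\tau$.*

*Proof.* Suppose first that no anchor is interior to $c$. By Lemma 2(a), every $z\in X_c$ has $m_c(z)\le30r(z)$. Using $d(z,c)\le A\,r(z)$ and the mean value theorem, we get

$$(A/4)^p\mu\le\lambda\le\sum_{z\in X_c}\Big((d(z,c)+m_c(z))^p-d(z,c)^p\Big)\le30p\,(2A)^{p-1}\mu\,w(X_c).$$

Hence $w(X_c)\ge A/(15p\,8^p)=M$.

Suppose now that some anchor $\tau$ is interior to $c$. If $m_c(c)\le62r(c)$, then $10r(\tau)<62r(c)$. So $d(c,\tau)\le A\,r(\tau)\le7A\,r(c)$, as required.

If instead $m_c(c)>62r(c)$, take an object in $B(c,r(c))$. Its radius is at most $2r(c)$, so Lemma 2(a) gives an anchor $\tau'$ with $r(\tau')\le2r(c)$ and $d(c,\tau')\le21r(c)$. Then $m_c(\tau')>20r(c)\ge10r(\tau')$, and $\tau'$ is the required anchor. $\square$

Call $c$ *plain* if some light anchor $\tau$ interior to $c$ satisfies $c\to_1\tau$. In that case fix one such anchor, and denote its ball slot by $s_c$. Call all other centers *crowded*. By Lemma 6, the cluster of a crowded center either has weight at least $M$ or contains the guard of a heavy anchor. In both cases its weight exceeds $L$.

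The next lemma is what allows us to discard slots and still end with exactly $k$.

**Lemma 7.** *If some center is crowded, then the base family has at least $k+Q$ slots.*

*Proof.* Let each ball slot give credit $w(z)/L$ to every object $z$ of its territory, and let each point slot give $w(z)/(13b)$. By Lemma 4(b), each slot gives at most 1 in total.

We apply Lemma 4(c) twice. A cluster of weight at least $M$ receives at least $(M-13b)/L\ge Q+1$. The guard of a heavy anchor meets no territory of a ball slot, so it receives at least $(L-13b)/(13b)=Q+1$. Thus the cluster of every crowded center receives at least $Q+1$.

For a plain center $c$, the slot $s_c$ gives credit only inside $X_c$. So, if $t\ge1$ centers are crowded, there are at least $(k-t)+(Q+1)t\ge k+Q$ slots. $\square$

Write $u=o(x)$ and $v=o(y)$. In distances and in the relations $\to_j$, a seed stands for its site.

**Lemma 8.** *There are seeds $\sigma_x,\sigma_y$, equal if and only if $u=v$, such that:*

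*(S1) Every ball seed is $s_c$ for a plain center $c$, and captures no pin. If no center is crowded, then $\sigma_x=s_u$ and $\sigma_y=s_v$.*

*(S2) We have $u\to_2\sigma_x$ and $v\to_2\sigma_y$. For every pin $a$, some crowded center $c$ satisfies $c\to_2a$.*

*(S3) If $\sigma_y\ne\sigma_x$ and $\sigma_y$ captures $x$, then both seeds are pins and $d(x,\sigma_x)\le d(x,\sigma_y)$. The same holds with $x$ and $y$ exchanged.*

*Proof.* *Case 1: either $u=v$, or every crowded $c\in\{u,v\}$ has $d(u,v)>6r(c)$.* To a plain $c\in\{u,v\}$ assign the seed $s_c$. To a crowded one assign a pin $a\in X\cap B(c,r(c))$. Let $\sigma_x$ and $\sigma_y$ be the seeds of $u$ and $v$. Then (S2) holds, and for $u=v$ so do (S1) and (S3).

For $u\ne v$, every object captured by the seed of $c\in\{u,v\}$ is strictly nearer to $c$ than to the other center of the pair. For a ball seed this follows from interiority. For a pin $a$, a captured object is within $r(a)\le2r(c)$ of $a$, hence within $3r(c)<d(u,v)/2$ of $c$.

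So no object is captured by both seeds. As each seed captures its own site, the seeds differ and (S1) holds. Moreover, $\sigma_y$ does not capture $x$ and $\sigma_x$ does not capture $y$, which gives (S3).

*Case 2: $u\ne v$, and some crowded $c\in\{u,v\}$ has $d(u,v)\le6r(c)$.* Let $e\in\{u,v\}$ have the smaller radius. The other center has radius at least $r(c)$, so $u\to_1e$ and $v\to_1e$. Any two distinct pins in $B(e,8A\,r(e))$ therefore satisfy (S1) and (S2).

If $x$ and $y$ both lie in this ball, take the pins $\sigma_x=x$ and $\sigma_y=y$. Then (S3) holds.

Otherwise, by symmetry, assume that $d(x,e)>8A\,r(e)$. We claim that $B(e,r(e))$ contains two objects. If it contained only one, then $r(e)^p\ge\mu$, so every object would have radius at most $r(e)$. Lemma 5, applied to a member of $X_c$, would give $r(c)\le(A+1)r(e)$. Hence

$$d(x,e)\le d(x,u)+d(u,v)\le(7A+6)\,r(e)\le8A\,r(e),$$

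a contradiction.

Take two objects of $B(e,r(e))$ as pins. Let $\sigma_y$ be one that is nearest to $y$, and let $\sigma_x$ be the other. These pins capture only objects within $3r(e)$ of $e$, so they do not capture $x$. Thus (S3) holds. $\square$

**Proposition 2.** *With $\mu$ from Lemma 5 and the seeds from Lemma 8, Steps 1–6 of Algorithm 2 produce a frame in which $x$ and $y$ are loyal.*

*Proof.* By Lemma 5 and (S2), every object $z\in X_u$ satisfies $z\to_3\sigma_x$, and every $z\in X_v$ satisfies $z\to_3\sigma_y$.

*At least $k$ slots remain.* By Lemmas 4(a) and 2(b), each of $x$ and $y$ is captured by at most one base slot. By (C1) and Lemma 2(b), each pin causes at most one discard in Step 1. So Steps 1 and 2 discard at most $4+2q=Q$ slots. If some center is crowded, Lemma 7 leaves at least $k$.

If no center is crowded, there are no pins. The $k$ slots $s_c$ then all remain, since $s_c$ can capture $x$ or $y$ only if it is a seed.

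*Step 3 can be carried out.* For a pin $a$, let $Y$ be the set of objects $z$ with $z\to_5a$ that no remaining base slot captures. We show that $w(Y)\ge7b$.

Suppose that $|\mathcal C(a)|\ge q$, and let $s$ be one of the $q$ slots chosen in Step 2. It captures some $z_0$ with $z_0\to_3a$, so each of its supporters $z$ satisfies $z\to_1a_s\to_1z_0\to_3a$. By Lemma 3(c,d), the $q$ supports are disjoint subsets of $Y$, of total weight at least $q/b=7b$.

Suppose instead that $|\mathcal C(a)|<q$, and take a crowded $c$ with $c\to_2a$. Every $z\in X_c$ satisfies $z\to_3a$, so all non-seed base slots capturing it have been discarded. By (S1), no ball seed captures it either. Hence $X_c\subseteq Y$, and $w(Y)>L\ge7b$.

Excluding $x$, $y$, the objects close to the other pin and those chosen for it removes weight at most $2+b+(2b+1)\le5b$. Weight at least $2b$ is left, as needed.

*The family is compatible after Step 4.* A base point support loses weight at most $2(2b+1)+2b\le7b$, so it keeps at least $2b$. Condition (C1) follows from Step 1 and (S1), and (C2) follows from Steps 3 and 4.

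*Step 5 selects exactly $k$ slots.* A discarded slot $s$ captures $x$, $y$, a pin, or an object $z_0$ with $z_0\to_3a$ for some pin $a$. In each case $a_s\to_4\sigma$ for some seed $\sigma$. By Lemma 4(d) and (1), every object $z$ therefore has a slot $s$ in the current family with $z\to_6a_s$. So the loop can be carried out.

Let $z_1,z_2,\dots$ be the objects that it treats. Their radii are non-decreasing, and none lies in $X_u\cup X_v$. Suppose that $z_i$ and $z_j$, with $i<j$, lie in the same cluster. Then $z_j\to_1z_i\to_6a_s$, where $s$ is the slot selected for $z_i$, so $z_j$ would not have been treated.

Thus the loop selects at most $k-|\{u,v\}|$ slots, in addition to the $|\{u,v\}|$ seeds. Since at least $k$ slots are available, the selection can be completed to exactly $k$.

*The map $h$ is valid.* Among the remaining slots only seeds can capture $x$ or $y$, so (S3) gives loyalty. Neither object supports a point slot. If $x$ supports a remaining ball slot, then that slot captures $x$, so it is $\sigma_x$ by (S3). The same holds for $y$.

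Finally, $x\to_3\sigma_x$, $y\to_3\sigma_y$, and every supporter $z$ of a slot $s$ satisfies $z\to_5a_s$. Step 5 covers all other objects. $\square$

*Proof of Theorem 3.* By Proposition 2, a pair that is joined in some member of $\Sigma_{loc}$ is marked joinable, and a pair that is separated in some member is marked separable. In particular, every pair receives a mark, so the output is well defined, and $\mathcal O\sqsubseteq tw(\Sigma_{loc})$. Also $tw(\Sigma_{loc})\sqsubseteq tw(\Sigma_1)$, because $\Sigma_1\subseteq\Sigma_{loc}$.

Conversely, every mark comes from a frame in which both objects are loyal. By Proposition 1, its perturbation (2) has optimal partitions, and all of them treat the pair as the mark says. This gives $tw(\Sigma_{\gamma_p})\sqsubseteq\mathcal O$, together with the two perturbations for each fringe pair.

There are $O(n^4\log(n\,d_{\max}/d_{\min}))$ guesses, and each takes polynomially many operations. If $d_j(z)$ is the $j$-th smallest distance from $z$ to an object, counting $z$ itself, then

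$$r(z)^p=\min_{1\le j\le n}\max\{d_j(z)^p,\ \mu/j\}.$$

Every test compares a sum of weights with a constant, or compares constant multiples of two distances or radii. All tests can therefore be done exactly on $p$-th powers, in polynomial time.

Multiplying $d$ by $\alpha$ multiplies the members of $\mathcal M$ by $\alpha^p$ and the corresponding radii by $\alpha$. No test changes, which proves Axiom 1. $\square$

**Remark.** *The algorithm never inspects $F$. The same output is therefore valid whether the centers must be objects or may be anywhere in an ambient space. On the other hand, $\gamma_1$ already exceeds $10^{65}$. The theorem shows that a factor independent of the instance exists, but it does not provide a practical method.*

### 3.4 Lower Bounds

The next result shows that both a constant gap and the triangle inequality are needed. In particular, Theorem 3 does not extend to the general symmetric, positive distance functions of [9,16], unless P = NP.

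**Theorem 4.** *Fix $p$, let $F=X$, and assume that P ≠ NP. No polynomial-time algorithm satisfies Axioms 2 and 3:*

*(a) on all metric instances, for any fixed $\gamma$ with $1\le\gamma<2$;*

*(b) on all instances when the triangle inequality is not required, for any fixed $\gamma\ge1$.*

*Proof.* We reduce from Dominating Set [13]. Let a graph and an integer $t\ge1$ be given, with $t$ smaller than the number of vertices. Put $\Delta=2$ in case (a), and let $\Delta$ be an integer greater than $\gamma$ in case (b). Let $R$ be the least integer with $(R-t)(\Delta^p-\gamma^p)>\gamma^p$.

For each vertex create one *hub* and $R$ *leaves*. Two hubs are at distance 1. The hub of $i$ is at distance 1 from the leaves of $j$ if $i=j$ or $ij$ is an edge. All other distances among hubs and leaves are $\Delta$.

Add two objects $x,y$, at distance 1 from each other and $n\Delta^2$ from all others, where $n$ is the total number of objects. Set $k=t+2$. For $\Delta=2$ this is a metric.

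Suppose that a dominating set of size $t$ exists. Take its hubs, $x$ and $y$ as centers. The cost is $n-k$, which is the least possible. So an optimal partition separates $x$ and $y$, and Axiom 2 gives $y\notin Core(x)$.

Suppose that no such set exists. Take any $\gamma$-perturbation, rescaled so that $d\le d'\le\gamma d$. An optimal set has a center in $\{x,y\}$ and one outside it, and it serves no object across the two parts. This is because $(n\Delta^2)^p>n(\gamma\Delta)^p$.

If this set contained both $x$ and $y$, its hubs would fail to dominate some vertex $j$. At least $R-t$ leaves of $j$ would then pay at least $\Delta^p$ each. Replacing $y$ by the hub of $j$ would save at least $(R-t)(\Delta^p-\gamma^p)$ and add at most $\gamma^p$, contradicting optimality. Hence every member of $\Sigma_\gamma$ joins $x$ and $y$, and Axiom 3 gives $y\in Core(x)$.

The output therefore decides Dominating Set. $\square$

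## 4 Conclusion

We have shown that the three-way summary of all optimal k-median or k-means clusterings can be approximated in polynomial time on every metric instance. Cores and exteriors are correct statements about the exact optimum, even when that optimum is hard to compute. Each fringe pair comes with explicit constant-factor perturbations, not necessarily metric, that resolve it in both ways. The following problems remain open:

- What is the least factor for which Axioms 2 and 3 can be met in polynomial time? Unless P = NP it lies between 2 and $\gamma_p$, and a small value is needed for practical use.
- Can the perturbations that witness a fringe be required to be metrics, or to be Euclidean when the input is?
- For a fixed $\beta>1$, can one compute $\mathcal O$ with $tw(\Sigma_\gamma)\sqsubseteq\mathcal O\sqsubseteq tw(\Sigma_\beta)$, where $\gamma$ depends only on $\beta$ and $p$? This would make the cores valid under measurement error. Lemma 6 uses the exact triangle inequality and does not cover this case.
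- Does an analogous theorem hold for criteria based on sums of pairwise distances, such as the quality measure of [9]?
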